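# Tight Bounds on Extended Formulations for Tree Sparsity and (max,+)-Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming models the $k$-support norm with $O(nk)$ constraints, and it does so at the same cost when supports must be rooted subtrees of a given tree. Without the tree there are much smaller formulations. We show that for all $2\le k\le n/2$ some tree needs $\Omega(nk)$ constraints, even if each may be a second-order cone of any dimension or an arbitrary convex constraint of bounded dimension. The main step is a tight quadratic lower bound, in the same model, for the (max,+)-convolution polytope. It also determines the order of the smallest formulations of the master knapsack and master cyclic group polyhedra. For linear formulations of the convolution polytope, the bound holds for every fixed approximation ratio below $3/2$. No complexity assumptions are used.

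## 1 Introduction

The $k$-support norm [2] has as its unit ball the convex hull of the $k$-sparse unit vectors. In many applications the variables also form a hierarchy, and a variable may be selected only if its parent is. Wavelet coefficients are the standard example [4]. Let $\mathcal T$ be a rooted tree on $[n]$, and call a set of nodes a *rooted subtree* if it is closed under taking parents. For $1<p\le\infty$, the tree version of the norm has unit ball

$$\mathcal B_p(\mathcal T,k):=\operatorname{conv}\{x:\ \|x\|_p\le 1,\ \operatorname{supp}(x)\subseteq S\text{ for a rooted subtree }S\text{ with }|S|\le k\}.$$

Lim [14] gave two formulations of the ordinary $k$-support norm. One follows a dynamic program and has $O(nk)$ constraints. The other uses sorting networks and has $O(n\log k)$. The first idea carries over to trees. The second, like its extension in [13], relies on permutation symmetry. We ask whether anything can replace it, and prove that in general nothing can.

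The obstacle is the task of dividing a sparsity budget among three branches. For a finite set $X\subset\mathbb Z^2$, define the *convolution polytope*

$$C(X):=\operatorname{conv}\{(\mathbf e_i,\mathbf e_j,\mathbf e_{i+j}):(i,j)\in X\},\tag{1}$$

where the three unit vectors lie in separate blocks of coordinates. The linear function $(-a,-b,c)$ is nonnegative on $C([m]^2)$ exactly when $c_l\ge\max_{i+j=l}(a_i+b_j)$ for all $l$, that is, when $c$ dominates the (max,+)-convolution of $a$ and $b$.

We prove that $C(X)$ needs $\Omega(|X|)$ constraints, so listing its vertices is optimal up to a constant (Theorem 3.1). The constraints may be any convex constraints of bounded *height*, as defined below. In the same model we deduce three bounds.

- For $2\le k\le n/2$, the worst tree needs $\Theta(nk)$ constraints (Theorem 4.1).
- The complete binary tree needs $\Omega(nk/\log^6k)$ when $2\log_2(n+1)\le k\le n/8$ (Theorem 4.1).
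- The master knapsack and master cyclic group polyhedra with $W$ variables need $\Theta(W^2)$ (Proposition 4.2).

Theorem 5.1 extends the bound for $C(X)$ to approximate linear formulations.

**What was known.** Dynamic programming formulations for constrained subtrees appear in [1]. Quadratic lower bounds on the running time for tree sparsity and knapsack have been derived from the hypothesis that (max,+)-convolution needs nearly quadratic time [3, 6]. Boolean convolution is known to need monotone circuits of nearly quadratic size [11]. Neither kind of result bounds the size of a convex formulation. The superpolynomial bound for knapsack polytopes in [16] uses very large weights. The face-counting argument that settles the permutahedron [9] cannot give more than $O(m\log m)$ for $C([m]^2)$, which has $2^{O(m\log m)}$ faces. We know of no earlier bound of order $m^{1+\varepsilon}$ for this polytope, even for linear formulations.

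**Preliminaries.** A *formulation with $R$ constraints* of a set $Z$ is a representation

$$Z=\{\Pi(z):\ z\in\mathcal L,\ L_r(z)\in K_r\text{ for }r\in[R]\},\tag{2}$$

where $\mathcal L$ is an affine subspace, $\Pi$ and the $L_r$ are affine maps, and the $K_r$ are finite-dimensional convex sets. Variables and equations are free. Intersecting $Z$ with an affine subspace, or taking an affine image of it, therefore costs nothing.

The *height* of a convex set is the largest number of strict inclusions in a chain of its nonempty faces. A formulation has height at most $h$ if every $K_r$ does. A linear inequality has height 1. An $\ell_p$ cone with $1<p<\infty$ has height 2 in any dimension. A semidefinite constraint of order $d$ has height at most $d$, as does any convex subset of $\mathbb R^d$. Lower bounds for small semidefinite blocks go back to Fawzi and Parrilo [8], and Saunderson [20] measured cones by their chains of faces.

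We use the fact that every point of a convex set lies in the relative interior of one of its faces [17, Theorem 18.2]. Throughout, $1/p+1/q=1$ and $\mathbb T=\mathbb R/\mathbb Z$.

## 2 Upper Bounds via Dynamic Programming

This section combines known ideas to obtain the bound that we will match. Number the nodes of $\mathcal T$ in depth-first order, and let $n_i$ count node $i$ and its descendants. Following [12], we can select a rooted subtree in one pass:

> At node $i$ with budget $j$, either take the node and move to $(i+1,j-1)$, or discard it with all of its descendants and move to $(i+n_i,j)$.

This is the process in [14] with longer skips. It defines an acyclic network with $O(nk)$ arcs. The paths from $(1,k)$ to the states $(n+1,j)$ with $j\ge0$ correspond to the rooted subtrees with at most $k$ nodes. Given a unit flow, let $\mu_i$ be the flow on the arcs that take node $i$. By path decomposition, $\mu$ ranges over the convex hull of the indicator vectors of these subtrees.

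As in the variational formula of Obozinski and Bach [15], we add

$$\nu\ge0,\qquad \sum_i\nu_i\le1,\qquad |x_i|\le\mu_i^{1/q}\nu_i^{1/p}\quad\text{for }i\in[n].\tag{3}$$

For $p=\infty$ we use $|x_i|\le\mu_i$ instead. These constraints are convex. A vector of $\ell_p$ norm at most one supported on an admissible $S$ satisfies them with $\mu=1_S$ and $\nu_i=|x_i|^p$. Conversely, for feasible $x$ and any $y$, Hölder's inequality gives

$$\langle x,y\rangle\le\Big(\sum_i\mu_i|y_i|^q\Big)^{1/q}\le\max_S\|y_S\|_q .$$

The right side is the support function of $\mathcal B_p(\mathcal T,k)$. This proves the following.

**Proposition 2.1.** *For every tree, $\mathcal B_p(\mathcal T,k)$ has a formulation with $O(nk)$ constraints and height at most 3.*

## 3 Lower Bounds via Sum-free Sets

**Theorem 3.1.** *Let $X\subset\mathbb Z^2$ be finite with $|X|\ge2$. Every formulation of $C(X)$ of height at most $h$ has at least $2^{-40(h+2)^2}|X|$ constraints.*

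For each vertex we draw a random valid inequality that is slack there. Some constraint must distinguish this vertex from the tight ones. We show that any one constraint does so for only a bounded number of vertices, in expectation. For linear formulations this is a fractional form of the rectangle covering method of Yannakakis [21].

**The inequalities behind Theorem 3.1.** Fix an integer $N\ge1$ and let $t=3N-2$. Draw $\theta_1,\dots,\theta_t$ independently and uniformly from $\mathbb T$, and put

$$A:=\{i\in\mathbb Z:\ \theta_\tau i\in(\tfrac13,\tfrac23)\text{ for at least }2N-1\text{ indices }\tau\}.$$

For $N=1$ this is the random sum-free set of Erdős [7]. Thresholding over several frequencies resembles Ruzsa's niveau sets [19].

Each member of $A$ misses at most $N-1$ indices. If $i$, $j$ and $i+j$ all belonged to $A$, some index would place all three in $(\frac13,\frac23)$, which is impossible. Hence

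$$s(i,j):=2-1_A(i)-1_A(j)-1_A(i+j)\tag{4}$$

is nonnegative on $\mathbb Z^2$, and $s(0,0)=2$.

Call a finite nonempty set $U\subset\mathbb Z^2\setminus\{0\}$ *$\rho$-scattered* if every line that misses the origin contains at most $|U|/\rho$ of its points. Let $\Gamma:=2^{19N}$.

**Lemma 3.2.** *If $U$ is $\rho$-scattered, then with probability at least $1-(\Gamma/\rho)^N$ the function $s$ vanishes on at least $|U|/\Gamma$ points of $U$.*

*Proof.* For $u=(i,j)\ne0$ with $g=\gcd(i,j)$, exactly two of $i/g$, $j/g$ and $(i+j)/g$ are odd. So we can pick two of the three forms $i$, $j$, $i+j$, say $\ell$ and $\ell'$, that are the odd ones on a set $U_0\subseteq U$ with $|U_0|\ge|U|/3$.

Let $\psi(x)=\max(0,1-6|x-\frac12|)$ for $x\in[0,1)$. This tent function is positive exactly on $(\frac13,\frac23)$. It is a multiple of the convolution of a centered interval with itself, shifted by $\frac12$. Its Fourier coefficients therefore satisfy

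$$(-1)^\alpha\hat\psi(\alpha)\ge0,\qquad\hat\psi(0)=\tfrac16,\qquad\sum_\alpha|\hat\psi(\alpha)|=\psi(\tfrac12)=1 .$$

We first study one uniform $\theta\in\mathbb T$. For a nonempty $U'\subseteq U_0$, let

$$Y:=\sum_{u\in U'}\psi(\theta\ell(u))\,\psi(\theta\ell'(u))=\sum_{\alpha,\beta\in\mathbb Z}\hat\psi(\alpha)\hat\psi(\beta)\sum_{w\in\mathbb Z}n_{\alpha\beta}(w)\,e^{2\pi\mathrm i w\theta},$$

where $n_{\alpha\beta}(w)$ counts the $u\in U'$ with $\alpha\ell(u)+\beta\ell'(u)=w$.

The mean of $Y$ consists of the terms with $w=0$. By the choice of $\ell$ and $\ell'$, the equation $\alpha\ell(u)+\beta\ell'(u)=0$ forces $\alpha\equiv\beta\pmod2$. All these terms are thus nonnegative, and the one with $\alpha=\beta=0$ gives $\mathbb EY\ge|U'|/36$.

For $w\ne0$, the equation $\alpha\ell+\beta\ell'=w$ describes the empty set or a line missing the origin. So $n_{\alpha\beta}(w)\le|U|/\rho$, and

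$$\sum_{w\ne0}n_{\alpha\beta}(w)^2\le|U'||U|/\rho .$$

Parseval's identity and the triangle inequality in $L_2$ give $\operatorname{Var}Y\le|U'||U|/\rho$. By Chebyshev's inequality,

$$\Pr\big[Y<|U'|/72\big]\le\frac{72^2\,|U|}{\rho\,|U'|}.\tag{5}$$

Now reveal $\theta_1,\dots,\theta_t$ in order. Round $\tau$ *succeeds* if at least $|U_{\tau-1}|/72$ points $u\in U_{\tau-1}$ have both $\theta_\tau\ell(u)$ and $\theta_\tau\ell'(u)$ in $(\frac13,\frac23)$. In that case let $U_\tau$ consist of those points. Otherwise let $U_\tau=U_{\tau-1}$.

We always have $|U_\tau|\ge|U|/(3\cdot72^\tau)$. Since $\psi\le1$, inequality (5) shows that each round fails with probability at most $3\cdot72^{t+1}/\rho$, whatever happened earlier. As $\binom tN\le8^N$, the probability of $N$ or more failures is at most

$$(24\cdot72^{t+1}/\rho)^N\le(72^{3N}/\rho)^N\le(\Gamma/\rho)^N.$$

With fewer failures, at least $2N-1$ rounds succeed. Every $u\in U_t$ then has $\ell(u),\ell'(u)\in A$, so $s(u)=0$. Finally, $|U_t|\ge|U|/\Gamma$. ∎

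**What a single constraint can do.** Fix a formulation (2) of $C(X)$ of height at most $h$. Since $C(X)$ is not an affine subspace, $R\ge1$. For each $u\in X$ choose a feasible point $z_u$ that projects to the vertex indexed by $u$. For $v\in X$, define the random set

$$F_v:=\{u\in X:\ s(u-v)=0\}.$$

Constraint $r$ *isolates* $v$ if some face of $K_r$, possibly empty, contains $L_r(z_u)$ for all $u\in F_v$ but does not contain $L_r(z_v)$.

**Lemma 3.3.** *For every outcome of $s$, each $v\in X$ is isolated by some constraint.*

*Proof.* If $F_v$ is empty, the empty face will do. Otherwise let $\bar z$ be the average of the $z_u$ with $u\in F_v$. Let $E_r$ be the face of $K_r$ that has $L_r(\bar z)$ in its relative interior. Being a face, $E_r$ contains $L_r(z_u)$ for all $u\in F_v$.

Suppose that no constraint isolates $v$. Then $L_r(z_v)\in E_r$ for all $r$, so $z'=\bar z+\varepsilon(\bar z-z_v)$ is feasible for small $\varepsilon>0$.

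By (4), the map $u\mapsto s(u-v)$ is an affine function of the vertex indexed by $u$, and this function is nonnegative on $C(X)$. It equals $0$ at $\Pi(\bar z)$ and $2$ at $\Pi(z_v)$. It is therefore negative at $\Pi(z')$, a contradiction. ∎

From now on let $N=2(h+2)$ and $M=(2\Gamma)^{h+2}$.

**Lemma 3.4.** *Fix a constraint $r$. Every set $V\subseteq X$ of size $m\ge1$ contains a point that $r$ isolates with probability at most $M^2/m^2$.*

*Proof.* Let $\rho=m^{1/(h+2)}$, so that $M^2/m^2=(2\Gamma/\rho)^N$. We may assume $\rho\ge2\Gamma$. Write $y_u=L_r(z_u)$. Start with $U=V$ and $E=K_r$, and apply the following steps for as long as possible.

- If a proper face of $E$ contains $y_u$ for at least $|U|/\rho$ points $u\in U$, replace $E$ by that face and $U$ by those points.
- If $U$ is not collinear and a line contains at least $|U|/\rho$ of its points, replace $U$ by those points.

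The first step occurs at most $h$ times and the second at most once. At the end, $|U|\ge m/\rho^{h+1}=\rho$, and $y_u\in E$ for all $u\in U$.

Pick any $v\in U$ and let $U^*=(U-v)\setminus\{0\}$, so that $|U^*|\ge|U|/2$. A line missing the origin contains at most $|U|/\rho$ points of $U^*$. If $U$ is not collinear, this holds because the second step does not apply. If $U$ is collinear, then $U^*$ lies on a line through the origin, and any other line contains at most one of its points.

Thus $U^*$ is $(\rho/2)$-scattered. By Lemma 3.2, with probability at least $1-(2\Gamma/\rho)^N$,

$$|F_v\cap U|\ge|U|/(2\Gamma)\ge|U|/\rho .$$

In this event, consider a face of $K_r$ that contains $y_u$ for all $u\in F_v$. Its intersection with $E$ is a face of $E$, and it cannot be proper because the first step does not apply. So it contains $y_v$, and $r$ does not isolate $v$. ∎

*Proof of Theorem 3.1.* Fix $r$, and list the probabilities with which it isolates the points of $X$ in decreasing order. Lemma 3.4, applied to the first $m$ points, shows that the $m$th probability is at most $\min(1,M^2/m^2)$. The expected number of points isolated by $r$ is therefore at most

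$$\int_0^\infty\min(1,M^2/x^2)\,dx=2M .$$

Lemma 3.3 now gives $|X|\le2MR$, and $2M=2^{38(h+2)^2+h+3}\le2^{40(h+2)^2}$. ∎

## 4 Lower Bounds for Trees and Knapsacks

**Theorem 4.1.** *Fix $h$ and $1<p\le\infty$, and consider formulations of $\mathcal B_p(\mathcal T,k)$ of height at most $h$.*

*(a) For all $2\le k\le n/2$, there is a tree on $n$ nodes that needs $\Omega(nk)$ constraints.*

*(b) For $2\log_2(n+1)\le k\le n/8$, the complete binary tree on $n=2^H-1$ nodes needs $\Omega(nk/\log^6k)$ constraints.*

*The implied constants depend only on $h$.*

The inequality $\sum_ix_i\le k^{1/q}$ is valid for $\mathcal B_p(\mathcal T,k)$. By the equality case of Hölder's inequality, the face it defines is $k^{-1/p}P$, where

$$P:=\operatorname{conv}\{1_S:\ S\text{ is a rooted subtree with }|S|=k\}.$$

It suffices to find a face of $P$ that maps linearly onto $C(X)$ for a large $X$. We will take $X$ to be a union of translates of one set, far apart along the diagonal. Different translates then use disjoint coordinates in (1).

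**Finding the face in part (a).** Let $m=\lfloor k/2\rfloor-1$. Give the root $G=\lfloor n/(2k)\rfloor$ children, called hubs. Below each hub attach three paths with $m$, $m$ and $k-2$ nodes. Attach any remaining nodes to the root, and pass to the face where they are unused. Every subtree on this face contains a hub, so those with exactly one hub form a further face.

Such a subtree takes $i$, $j$ and $k-2-i-j$ nodes from the three paths below its hub, and all $0\le i,j\le m$ occur. The indicator that the subtree stops at a given place on a path is the difference of two consecutive variables, or the last variable itself. The face thus maps onto $C(X)$, where $X$ consists of $G$ translates of $\{0,\dots,m\}^2$. Since $|X|=G(m+1)^2\ge nk/36$, part (a) follows from Theorem 3.1. ∎

**Finding the face in part (b).** A balanced tree has no long paths, so we encode $i$ by its digits. We may assume that $k$ is large, since a bound on $k$ also bounds $n$. Put

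$$\lambda=\lceil\log_2k\rceil,\quad b=\lceil\log_2\lambda\rceil,\quad B=2^b-1,\quad d=\lfloor(\lambda-8)/b\rfloor-2,\quad m=B^d .$$

Since $d\le2^b$, we have $2^{bd}/4\le m\le2^{bd}$. Hence $m=\Omega(k/\log^3k)$ and $m=o(k)$.

A *block* is a connected set of nodes that we require to be taken entirely or not at all. This requirement defines a face of $P$, as it makes some of the inequalities $x_{\rm child}\le x_{\rm parent}$ tight.

A *selector of rank $r$* occupies a complete binary tree with $(r+2)b+8$ levels. It has a label $a\in\{0,\dots,B-1\}$ and a main block of size $64(B+aB^r)$ containing its root. A selector of rank 0 has no other block. For $r\ge1$, the main block contains the top $b$ levels, below which hang $B+1$ subtrees. Of these, $B$ hold selectors of rank $r-1$, one with each label. The last has more than $128B^{r+1}$ nodes and supplies the rest of the main block.

In a selector of rank $d$ with label 0, a chain of main blocks from rank $d$ down to rank 0 has $64((d+1)B+i)$ nodes. Here $i$ has the labels as its digits in base $B$, so each $0\le i<m$ occurs for exactly one chain.

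The bottom $\lambda+2$ levels of $\mathcal T$ split into at least $n/(8k)$ complete subtrees, which we call *copies*. Each copy has three top nodes, and below them four subtrees with $\lambda$ levels. At the top of three of these subtrees, place a selector of rank $d$ with label 0. Enlarge the rank 0 blocks of the three selectors by 1, 4 and 16 nodes respectively, for which there is room. From the three top nodes and the fourth subtree, form a hub block of size

$$k-(H-\lambda-2)-64\big(3(d+1)B+m-1\big)-21 .$$

This is possible because the number lies between 3 and $k$, using $H\le k/2$. Set the variables of all other nodes in the copies to zero.

A subtree made of the path to one hub, that hub, and one chain in each of its selectors has $k$ nodes exactly when the indices of the chains satisfy $i+j+l=m-1$. Three successive linear minimizations leave only these subtrees.

1. Minimize the number of nodes in the top $H-\lambda-1$ levels. Since $k>H$, the minimizers meet these levels in a single path ending at a hub.
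2. Minimize the number of rank 0 blocks. If the three selectors contribute $n_1,n_2,n_3$ of them, then $n_1+4n_2+16n_3\equiv21\pmod{64}$. The only solution with $n_1+n_2+n_3\le3$ is $(1,1,1)$.
3. Minimize the total number of blocks. Only the hub and the three chains remain.

The variables of the rank 0 blocks indicate $i$, $j$ and $l$ in each copy. The face therefore maps onto $C(X)$, where $X$ has one translate of $\{(i,j):i,j\ge0,\ i+j<m\}$ per copy. As $|X|\ge nm^2/(16k)$, part (b) follows. ∎

**Knapsack and cyclic group polyhedra.** Write $\omega(x)=\sum_{g=1}^Wg\,x_g$, and consider the convex hulls of

$$\{x\in\{0,1\}^W:\omega(x)\le W\},\quad\{x\in\mathbb Z_+^W:\omega(x)\le W\},\quad\{x\in\mathbb Z_+^W:\omega(x)\equiv W\bmod(W+1)\}.\tag{6}$$

The first two are master knapsack polytopes, and the third is Gomory's master cyclic group polyhedron [10]. Each has a standard flow formulation on partial sums with $O(W^2)$ arcs. In each, $\omega(x)=W$ defines a face.

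For $W\ge1000$, let $m=\lfloor W/1000\rfloor$, $\alpha=\lfloor0.29W\rfloor$ and $\beta=\lfloor0.32W\rfloor$. Pass to the smaller face that uses only the weights

$$\alpha+i,\qquad\beta+j,\qquad W-\alpha-\beta-l\qquad(0\le i,j\le m,\ 0\le l\le2m).$$

These lie within $0.002W$ of $0.29W$, $0.32W$ and $0.39W$. A multiset of them with sum $W$ must have three members, one of each kind, with $l=i+j$. This face is $C(\{0,\dots,m\}^2)$, and Theorem 3.1 gives the following.

**Proposition 4.2.** *For every fixed $h\ge1$, the smallest formulation of height at most $h$ of each polyhedron in (6) has $\Theta(W^2)$ constraints.*

## 5 Approximate Formulations: Bounds and Observations

Relaxing $C(X)$ to a product of three simplices bounds every 0/1 objective by 3. We show that a small linear formulation does essentially no better, even on objectives whose true optimum is at most 2.

**Theorem 5.1.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $X\subset\mathbb Z^2$ be finite and nonempty, and let $Z\supseteq C(X)$ have a formulation with $R$ linear inequalities. Suppose that every 0/1 objective that is at most $2$ on $C(X)$ is at most $3-\delta$ on $Z$. Then $R+1\ge c_\delta|X|$.*

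The proof uses the hyperplane separation method [5, 18]. Put $\beta=\delta/192$. Below, $C_1$ and $C_2$ depend only on $\delta$.

**The objectives behind Theorem 5.1.** Draw three multisets $G_1,G_2,G_3$, each of $t^2$ independent uniform elements of $\mathbb Z_7^t$. We want two properties.

- For all $g_a\in G_a$, the vector $g_1+g_2-g_3$ has a coordinate equal to $\pm3$.
- Every nontrivial character of $\mathbb Z_7^t$ has average at most $\beta$ in absolute value on each $G_a$.

The first fails with probability at most $t^6(5/7)^t$. By Hoeffding's inequality, the second fails with probability at most $12\cdot7^te^{-\beta^2t^2/4}$. Fix $t$ and multisets for which both hold.

Let $\kappa(x)=7\max(0,1-7|x|)$ for $|x|\le\frac12$, viewed as a function on $\mathbb T$. Its Fourier coefficients lie in $[0,1]$, sum to 7, and vanish at the nonzero multiples of 7. Also $\hat\kappa(0)=1$. On $\mathbb T^t$ define

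$$\Phi_a(x):=\frac1{t^2}\sum_{g\in G_a}\prod_{\tau=1}^t\kappa(x_\tau-g_\tau/7).$$

Each $\Phi_a$ is nonnegative with mean 1. If $\Phi_1(x)\Phi_2(y)\Phi_3(x+y)$ were positive, some $g_1+g_2-g_3$ would have all coordinates in $\{-2,\dots,2\}$. So this product is always zero.

The second property gives $|\hat\Phi_a(\chi)|\le\beta\prod_\tau\hat\kappa(\chi_\tau)$ for all nonzero $\chi\in\mathbb Z^t$. These coefficients therefore sum to at most $7^t$ in absolute value. On any one line through the origin they sum to at most $6\beta$, since some coordinate takes distinct nonzero values at the nonzero points of the line.

Draw $\theta,\xi,\eta$ independently and uniformly from $\mathbb T^t$. For $u=(i,j)$, put

$$f_1(u)=\Phi_1(i\theta+\xi),\qquad f_2(u)=\Phi_2(j\theta+\eta),\qquad f_3(u)=\Phi_3((i+j)\theta+\xi+\eta).$$

Let $w_a(u)$ be the indicator of $f_a(u)>0$. Then $w=w_1+w_2+w_3$ is a 0/1 objective in the coordinates of (1), and it is at most 2 at every vertex. We test it against the signed weights

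$$\Psi(u):=f_1(u)+f_2(u)+f_3(u)-2+32\beta .$$

**Lemma 5.2.** *For every finite $V\subset\mathbb Z^2$, we have $\mathbb E\max\big(0,-\sum_{u\in V}\Psi(u)\big)\le C_2$.*

*Proof.* Let $\nu$ be a finitely supported probability vector on $\mathbb Z$. Put $\gamma=\sum_i\nu_i^2$ and $\hat\nu(x)=\sum_i\nu_ie^{2\pi\mathrm i\,ix}$. For any shift $\zeta\in\mathbb T^t$,

$$\Big|\sum_i\nu_i\Phi_a(i\theta+\zeta)-1\Big|\le D:=\sum_{\chi\ne0}|\hat\Phi_a(\chi)|\,|\hat\nu(\chi\cdot\theta)|.$$

Expand $D^2$ as a sum over pairs $\chi,\chi'$. Parallel pairs contribute at most $6\beta D$. Let $D'$ be the contribution of the other pairs. For these, $\chi\cdot\theta$ and $\chi'\cdot\theta$ are independent and uniform, so Parseval's identity and the triangle inequality give $\|D'\|_2\le49^t\gamma$. If $D\ge12\beta$, then $D'\ge D^2/2\ge72\beta^2$. Hence

$$\Pr[D\ge12\beta]\le C_1\gamma^2.\tag{7}$$

Let $m=|V|\ge1$. Call a level line of $i$, $j$ or $i+j$ *heavy* if it contains more than $\sqrt m$ points of $V$. Split $V$ into four parts, so that each of the first three lies on the heavy lines of one direction and the last avoids all heavy lines. Each direction has at most $\sqrt m$ heavy lines. So every part has two directions whose lines contain at most $\sqrt m$ of its points.

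Consider a part $U$ with $|U|\ge\beta m$ and one of its two directions $a$. The corresponding form, evaluated at a uniform point of $U$, has a distribution with $\gamma\le1/(\beta\sqrt m)$. By (7),

$$\sum_{u\in U}f_a(u)\ge(1-12\beta)|U|$$

except with probability at most $C_1/(\beta^2m)$. There are at most eight such events. If they all hold, then since $f_a\ge0$,

$$\sum_{u\in V}(f_1+f_2+f_3)(u)\ge2(1-12\beta)(1-4\beta)m\ge(2-32\beta)m .$$

So $\sum_V\Psi$ is negative with probability at most $8C_1/(\beta^2m)$. It is never below $-2m$, and we may take $C_2=16C_1/\beta^2$. ∎

*Proof of Theorem 5.1.* Choose a lift of each vertex, and let $b_r(u)\ge0$ be its slack in inequality $r$. Let $b_0\equiv1$. Since $w\le3-\delta$ on $Z$, Farkas' lemma gives multipliers $\lambda_r(w)\ge0$ with

$$3-\delta-w(u)=\sum_{r=0}^R\lambda_r(w)\,b_r(u)\qquad\text{for }u\in X.\tag{8}$$

Discard any $b_r$ that is identically zero, and scale the others to have maximum 1. Then (8) implies $\lambda_r(w)\le3$. Multiply (8) by $\Psi(u)$, sum over $u\in X$, and take expectations.

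On the right, each $b_r$ is an average of the indicators of its level sets $\{u:b_r(u)>y\}$ for $y\in[0,1]$. By Lemma 5.2, the right side is at least $-3C_2(R+1)$.

On the left, $f_1(u),f_2(u),f_3(u)$ are pairwise independent with mean 1, and $(1-w_a)f_a=0$. Thus

$$\mathbb E[\Psi(u)(1-w_a(u))]=32\beta\,\mathbb E[1-w_a(u)]\le32\beta,\qquad\mathbb E\Psi(u)\ge1 .$$

Since $3-\delta-w=\sum_a(1-w_a)-\delta$, the left side is at most $(96\beta-\delta)|X|=-\delta|X|/2$. We conclude that $R+1\ge\delta|X|/(6C_2)$. ∎

We close with three observations on the scope of these bounds.

- The constants are very small. The results determine growth rates, and say nothing useful about instances with a few thousand variables.
- Theorem 3.1 still gives $|X|^{1-o(1)}$ constraints when $h=o(\sqrt{\log|X|})$. It does not cover large semidefinite blocks.
- Theorem 5.1 concerns linear formulations of $C(X)$. It does not rule out small formulations that approximate the tree norm within a constant factor.
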